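# Optimal Planar Sensor Placement for Testing Markov Fields on Nearest-Neighbor Graphs and Minimum Spanning Trees

Claude

*Autonomous unpublished manuscript*

***Abstract*—Binary hypothesis testing is considered when the measurements of $n$ sensors form a Markov random field on the nearest-neighbor graph, the mutual nearest-neighbor graph or the minimum spanning tree of their locations. The graph may be empty and may differ between the hypotheses. The Neyman-Pearson error exponent is maximized over all placements in a planar square of area $n/\lambda$, with fusion energy modeled as a weighted sum of powers of the tree edge lengths. Under continuity, second-moment and maximal-correlation conditions, the optimum is the value of an explicit linear program. It is approached by at most three crystalline patches, each a slightly perturbed triangular lattice or a lattice of sensor pairs. The converse rests on a sharp area inequality, which determines all joint limits of the edge-length distributions of the three graphs. The inequality also shows that rotations cannot improve the densest lattice packing of the union of two overlapping equal discs.**

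***Index Terms*—Error exponent, Markov random field, sensor placement, minimum spanning tree, Delaunay triangulation, packing.**

## I. Introduction

When measurements are spatially dependent, the locations of the sensors affect how much a network can learn. Anandkumar, Tong and Willsky [1] quantified this effect for Markov random fields (MRF) on acyclic proximity graphs. For i.i.d. locations, they expressed the error exponent as a functional of the edges of two dependency graphs. They left open the design question behind their formula: which placement maximizes the exponent under an energy constraint?

Optimizing the location density does not settle this question, since an i.i.d. placement is locally Poisson whatever its density. A designer may use any point set. Moving the sensors then changes the dependency graphs as well as their edge lengths, and a converse must cover configurations with arbitrarily many length scales.

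We solve the problem in the plane for the nearest-neighbor graph (NNG), the mutual NNG and the Euclidean minimum spanning tree (MST), under the conditions of Section II. The measurement distributions need not be Gaussian, and the exponent need not be monotone or concave in the edge lengths.

### A. Related Work and Contributions

The exponent for Gaussian fields on the NNG of uniform random points was found in [2], and the node density was optimized under an energy constraint in [3]. Fusion energy for i.i.d. placements was studied in [4]. Deterministic designs have been analyzed on the line [5], [6] and for planar grids of variable spacing [7]. Lattices supplemented with close pairs are a familiar design in geostatistics [8].

The closest geometric results are the following. Fejes Tóth's theorem on Minkowski arrangements [9] says that the triangular lattice maximizes the mean squared nearest-neighbor distance. Ambühl [10] charges two equilateral triangles to each MST edge and bounds their total area by that of the convex hull plus boundary terms. We claim no novelty for these sum-of-squares bounds, which suffice for the converse in some tests involving a single graph. They do not describe how the NNG and the MST constrain each other, and a test between two different graphs depends on this.

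Our contributions are as follows.

1. We prove an area inequality that is sharp on a two-parameter family of lattices of pairs (Theorem 1). It determines the possible joint edge statistics of the three graphs (Theorem 2).
2. We find the optimal exponent over all placements (Theorem 3). For Gaussian NNG fields with non-increasing correlation, tested against independence, we also optimize over the fusion policy (Section VI-A).
3. We show that a placement with the edge statistics and density of one nondegenerate lattice of the family must have almost all its Delaunay triangles close to those of that lattice (Theorem 4).
4. We find the densest packing of congruent copies of the union of two overlapping equal discs (Corollary 1). Fejes Tóth [11] solved this problem for translates. We know of no earlier solution that allows rotations.

The proof of Theorem 1 borrows the nonnegative cotangent weights of Delaunay triangulations [12], a case of the Neuberg-Pedoe inequality [13], angle counting in the manner of Rivin [14], and the elder rule of persistent homology. The required facts beyond basic Delaunay geometry are proved below.

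## II. System Model

### A. Sensor Locations

A *placement* is a set $\mathbf v$ of $n$ points in the square $Q_{n/\lambda}$ of area $n/\lambda$. Order the pairs of points by distance, breaking ties arbitrarily, and build the MST by Kruskal's algorithm. Each accepted edge $e$, of length $R_e$, merges two clusters. Its *class* $k(e)$ is

- *mutual* ($\mathrm m$) if both clusters are singletons;
- *one-way* ($\mathrm o$) if exactly one is a singleton;
- *bridge* ($\mathrm b$) if neither is.

An edge joins a sensor to its nearest neighbor exactly when that sensor is still a singleton. Hence the mutual edges form the mutual NNG, and the mutual and one-way edges form the NNG.

### B. Graphical Inference Model

Under $\mathcal H_j$, $j=0,1$, the dependency graph $\mathcal G_j$ is a union of classes, possibly empty. As in [1], there is a node pdf $g_j$ and a symmetric pair pdf $h_j(\cdot,\cdot\mid r)$, $r\ge0$, with marginals $g_j$. All pdfs are positive. Put $h_{j,k}=h_j$ if class $k$ belongs to $\mathcal G_j$, and $h_{j,k}=g_j\otimes g_j$ otherwise. The measurements have pdf

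$$
f_j(\mathbf y)=\prod_{i}g_j(y_i)\prod_{e=(i,i')\in\mathrm{MST}}\frac{h_{j,k(e)}(y_i,y_{i'}\mid R_e)}{g_j(y_i)g_j(y_{i'})}. \tag{1}
$$

With $D$ denoting Kullback-Leibler divergence, define

$$
D_{V_1}:=D(g_0\|g_1),\qquad \xi_k(r):=D\big(h_{0,k}(\cdot\mid r)\,\|\,h_{1,k}(\cdot\mid r)\big)-2D_{V_1}. \tag{2}
$$

We assume the following throughout.

- **(A1)** Under $\mathcal H_0$, the second moments of $\log(g_0/g_1)$ and $\log(h_{0,k}/h_{1,k})$ are bounded uniformly in $k$ and $r$. In particular, each $\xi_k$ is bounded.
- **(A2)** The maximal correlation of $h_{0,k}(\cdot\mid r)$ is at most some $\bar\rho<1$, for all $k$ and $r$.
- **(A3)** Each $\xi_k$ is continuous on $[0,\infty)$.

### C. Fusion Energy

For a path-loss exponent $\nu>0$ and weights $\gamma_k\ge0$, let

$$
\mathcal E(\mathbf v):=\sum_{e\in\mathrm{MST}}\gamma_{k(e)}R_e^\nu. \tag{3}
$$

A placement is *admissible* if $\mathcal E(\mathbf v)\le n\bar E$, where $\bar E>0$ is fixed. The choice $\gamma_k\equiv1$ describes aggregation along the MST, and $\gamma_k\equiv0$ removes the constraint. The DFMRF policy of [4] forwards a raw sample across each dependency edge and then aggregates along the MST. It has $\gamma_k=2$ on the classes in $\mathcal G_0\cup\mathcal G_1$ and $\gamma_k=1$ on the others.

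### D. Error Exponent

Fix a false-alarm level $\varepsilon\in(0,1)$. Let $P_M^*(n)$ be the infimum of the miss probability over all admissible placements and all tests of that level. The placement may be random, with the same law under both hypotheses, and is known to the detector. We seek

$$
\mathcal D^*:=-\lim_{n\to\infty}\frac1n\log P_M^*(n). \tag{4}
$$

## III. Error Exponent as a Graph Functional

Let $L=\log(f_0/f_1)$ be the log-likelihood ratio (LLR). By (1), its mean under $\mathcal H_0$ is

$$
D_{\mathbf v}=nD_{V_1}+\sum_{e\in\mathrm{MST}}\xi_{k(e)}(R_e). \tag{5}
$$

*Lemma 1 (Uniform Concentration):* Under $\mathcal H_0$, $\operatorname{Var}L=o(n^2)$ uniformly over placements. Moreover,
$$-\log P_M^*(n)=\sup_{\mathbf v\text{ admissible}}D_{\mathbf v}+o(n).$$

*Proof:* The LLR is a sum of $2n-1$ node and edge terms with bounded second moments. Consider two terms whose supports are at distance $m\ge1$ in the MST. By the Markov property, their covariance is that of their conditional means given the two end measurements of the connecting path. Each step along the path contracts centered functions by a factor $\bar\rho$ in $L^2$, so the covariance is $O(\bar\rho^m)$.

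A planar MST has degrees at most six. Therefore $\operatorname{Var}L\le Cn(6^m+n\bar\rho^m)$ for every $m$, and we take $m=\lfloor\frac12\log_6n\rfloor$.

Fix $\delta>0$. For large $n$, the test with threshold $D_{\mathbf v}-n\delta$ has level $\varepsilon$ and miss probability at most $e^{-D_{\mathbf v}+n\delta}$. Conversely, a change of measure shows that every test of level $\varepsilon$, on a deterministic or random placement, satisfies

$$
P_M\ge e^{-x}\big(1-\varepsilon-\mathbb P[L>x\mid\mathcal H_0]\big). \tag{6}
$$

Take $x=\sup D_{\mathbf v}+n\delta$ and apply Chebyshev's inequality. $\square$

## IV. An Area Inequality for Spanning Trees

For $0\le s\le r$, let $B(s,r):=\frac s2\sqrt{r^2-s^2/4}$ be the area of the triangle with sides $r,r,s$. Put

$$
A(s,r):=\tfrac{\sqrt3}{2}r^2+2B(s,r).
$$

During Kruskal's algorithm, each non-singleton cluster $C$ *holds* its earliest edge. This edge is mutual, and its length $s_C$ is the least distance within $C$. For singletons put $s_C=0$. When a bridge $e$ merges two clusters, the earlier of their held edges is kept. The other one is assigned to $e$ and denoted $e'$. The assignment is injective, and $R_{e'}\le R_e$.

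*Theorem 1 (Area Inequality):* Let $\mathbf v$ be a finite set in a square of side $\ell$, and let $W>0$. Run Kruskal's algorithm on the pairs at distance less than $W$, ending with a set $\mathcal C$ of clusters. Then

$$
\sum_{e\text{ one-way}}\tfrac{\sqrt3}{2}R_e^2+\sum_{e\text{ bridge}}A(R_{e'},R_e)+\sum_{C\in\mathcal C}A(s_C,W)\le(\ell+W)^2. \tag{7}
$$

*Remark 1:* For $0<s<r$ we have $A(s,r)>\frac{\sqrt3}{2}(s^2+r^2)$. Thus a bridge and its mutual edge need more area than a sum-of-squares bound charges them.

### A. Boundaries of Clusters

Consider a periodic triangulation of the plane with straight edges. For a finite nonempty vertex set $C$, let $\bar C$ consist of $C$ and the finite components of the graph left after deleting $C$. The set $\bar C$ is finite and increases with $C$. All neighbors of a vertex in $\bar C\setminus C$ lie in $\bar C$.

*Lemma 2 (Total Turning):* For each triangle with exactly one vertex in $\bar C$, let $\alpha$ be its angle at that vertex. For each triangle with exactly two vertices in $\bar C$, let $\phi$ be its angle at the third vertex. Then

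$$\sum\alpha\ge2\pi+\sum\phi.$$

If $C$ contains two adjacent vertices, there are at least two triangles of the second kind.

*Proof:* Let $\bar C$ span $m$ edges, and let $n_i$ triangles have exactly $i$ vertices in $\bar C$. Counting angles at vertices and sides of edges gives

$$
2\pi|\bar C|=\sum\alpha+\sum(\pi-\phi)+\pi n_3,\qquad 2m=n_2+3n_3.
$$

Hence $\sum\alpha-\sum\phi=2\pi(|\bar C|-m+n_3)$.

Every vertex outside $\bar C$ starts an infinite path avoiding $\bar C$, so it cannot lie in a bounded face of the plane graph induced on $\bar C$. Those faces are therefore exactly the $n_3$ triangles. By Euler's formula, $|\bar C|-m+n_3$ is the number of components of the induced graph, which is at least one.

For the second claim, take a line that crosses an edge spanned by $C$ and misses every vertex. Follow it from the crossing in each direction, up to the first triangle with a vertex outside $\bar C$. This triangle is entered through an edge spanned by $\bar C$, so it is of the second kind. By convexity, the two directions give different triangles. $\square$

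### B. Proof of Theorem 1

*Step 1: Replacing the metric.* Let $X=\mathbf v+(\ell+W)\mathbb Z^2$, and fix a Delaunay triangulation of $X$ with the same periods. Sums over edges and triangles are taken over one period.

For $0\le t<W$, the *$t$-clusters* are the components of the graph joining points of $X$ at distance at most $t$. They are the translates of the $t$-clusters of $\mathbf v$. Let $u(x,y)$ be the least $t<W$ at which $x$ and $y$ share a cluster, or $W$ if there is no such $t$. Then $u$ is a periodic ultrametric with $u(x,y)\le|x-y|$.

Let $w_e$ be the sum of the cotangents of the two angles opposite the edge $e$. These angles sum to at most $\pi$, so $w_e\ge0$. The area of a triangle is one quarter of the sum of its squared sides times the cotangents of the opposite angles. Therefore

$$
(\ell+W)^2=\tfrac14\sum_ew_e|e|^2\ge\tfrac14\sum_ew_eu(e)^2=\sum_TE_T, \tag{8}
$$

where $E_T$ is that area formula for $T$, with $u(e)$ in place of $|e|$ and the angles unchanged.

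*Step 2: One triangle.* The sides of $T$ have $u$-values $t_1,t_3,t_3$ with $0<t_1\le t_3$. Call a side of value $t_1$ the *base*, and the opposite vertex the *apex*. Let $\phi$ be the Euclidean angle at the apex and $\beta,\beta'$ the other two angles.

For $t<t_1$, the three vertices lie in different clusters, and we call $T$ *split*. For $t_1\le t<t_3$, the base lies in a cluster $C$ that does not contain the apex. We then call $T$ *inner* if the apex lies in $\bar C$, and *outer* otherwise. Since $\bar C$ grows with $t$, there is $t_2\in[t_1,t_3]$ such that $T$ is outer on $[t_1,t_2)$ and inner on $[t_2,t_3)$.

Put $z=\tan(\phi/2)$. We have $\cot\phi=(1-z^2)/(2z)$ and

$$
\cot\beta+\cot\beta'=\frac{2\sin\phi}{\cos(\beta-\beta')+\cos\phi}\ge2z.
$$

The arithmetic-geometric mean inequality and $z\ge\phi/2$ now give

$$
\begin{aligned}
E_T&=\tfrac14t_3^2(\cot\beta+\cot\beta')+\tfrac14t_1^2\cot\phi\\
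&\ge\frac z2\Big(t_2^2-\frac{t_1^2}{4}\Big)+\frac{t_1^2}{8z}+\frac z2(t_3^2-t_2^2)\\
&\ge B(t_1,t_2)+\frac\phi4(t_3^2-t_2^2).
\end{aligned} \tag{9}
$$

Let $q(s,t):=\partial_tB(s,t)=st/\sqrt{4t^2-s^2}$, which increases with $s$. Since $B(t_1,t_1)=\frac{\sqrt3}{4}t_1^2$, the last line of (9) equals

$$
\int_0^{t_1}\tfrac{\sqrt3}{2}t\,dt+\int_{t_1}^{t_2}q(t_1,t)\,dt+\int_{t_2}^{t_3}\tfrac12\phi t\,dt.
$$

Let $F(t)$ be the number of split triangles at level $t$. Summing over triangles,

$$
(\ell+W)^2\ge\int_0^W\Big[\tfrac{\sqrt3}{2}tF(t)+\frac t2\sum_{\text{inner}}\phi+\sum_{\text{outer}}q(t_1,t)\Big]dt. \tag{10}
$$

*Step 3: One level.* Let $N(t)$ be the number of $t$-clusters of $\mathbf v$, and apply Lemma 2 to each such cluster $C$. A triangle counted there has a vertex outside $\bar C$, so its vertices in $\bar C$ belong to $C$. The triangles of the second kind are thus exactly the outer triangles with base in $C$.

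Each angle $\alpha$ lies at a vertex whose cluster contains neither of the other two vertices of the triangle. Over one period, all corners with this property have total angle $\pi F(t)+\sum_{\text{inner}}\phi+\sum_{\text{outer}}\phi$. Summing Lemma 2 over the clusters and canceling the outer terms gives

$$
\pi F(t)+\sum_{\text{inner}}\phi\ge2\pi N(t). \tag{11}
$$

Since $\frac12>\frac{\sqrt3}{2\pi}$, the first two terms of the integrand in (10) sum to at least $\sqrt3\,tN(t)$.

Now let $C$ be a non-singleton cluster. The closed disc having a closest pair of $C$ as diameter contains no other point of $X$, so that pair is a Delaunay edge. By Lemma 2, at least two outer triangles have their base in $C$, and each has $t_1\ge s_C$. Consequently,

$$
(\ell+W)^2\ge\int_0^W\sum_C\big[\sqrt3\,t+2q(s_C,t)\big]dt=\int_0^W\sum_C\partial_tA(s_C,t)\,dt, \tag{12}
$$

where the sums run over the $t$-clusters of $\mathbf v$.

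*Step 4: Integration.* Let $\Psi(t)=\sum_CA(s_C,t)$, so that $\Psi(0)=0$. Between mergers, $\Psi'$ is the integrand of (12). Process simultaneous mergers one at a time.

- A mutual edge of length $t$ replaces $2A(0,t)$ by $A(t,t)$, which is the same number.
- A one-way edge lowers $\Psi$ by $A(0,t)=\frac{\sqrt3}{2}t^2$.
- A bridge $e$ lowers $\Psi$ by $A(R_{e'},t)$.

The integral in (12) equals $\Psi(W-)$ plus the sum of these drops. This is the left side of (7). $\square$

### C. Lattices of Pairs

For $0<s\le r$, put $\vartheta=2\arcsin(s/2r)\le\pi/3$ and identify the plane with $\mathbb C$. The *pair lattice* is

$$
\mathsf P(s,r):=\{0,\,re^{i\vartheta}\}+r\mathbb Z+r(e^{i\vartheta}+e^{i\pi/3})\mathbb Z.
$$

Its rows bound alternating strips of rhombi and of equilateral triangles, all with side $r$. The short diagonals of the rhombi match the points into pairs at distance $s$. The area per pair is $r^2(\sin\vartheta+\sqrt3/2)=A(s,r)$.

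All other distances are at least $r$. To see this, measure in units of $r$.

- Across one rhombus strip, the differences are $e^{i\vartheta}-m$ with $m\in\mathbb Z$. They have modulus at least one unless $m=1$.
- Across one triangle strip and $j\le2$ rhombus strips, they are $e^{i\pi/3}+je^{i\vartheta}-m$. The squared modulus is at least $\frac14-j(1-\cos\vartheta)+\frac34+\sqrt3\,j\sin\vartheta\ge1$.
- Two triangle strips already have height $\sqrt3$.

*Corollary 1 (Packing Double Discs):* Let $K_s$ be the union of two discs of diameter $r$ with centers at distance $s\in(0,r]$. If congruent copies of $K_{s_1},\dots,K_{s_N}$ have disjoint interiors and lie in a square of side $\ell$, then $\sum_iA(s_i,r)\le\ell^2$. Hence the maximum packing density of $K_s$, with rotations allowed, is $\operatorname{area}(K_s)/A(s,r)$, and a lattice packing attains it.

*Proof:* The centers lie in a square of side $\ell-r$. Apply Theorem 1 with $W=r$. A copy with $s_i<r$ is one cluster and contributes $A(s_i,r)$. A copy with $s_i=r$ gives two singletons and contributes $2A(0,r)=A(r,r)$. Discs centered on $\mathsf P(s,r)$ attain the density bound. $\square$

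## V. Optimal Detection Error Exponent

### A. Achievable Edge Statistics

A *phase* $\theta$ is either $\mathsf T(r)$ with $r\ge0$, or $\mathsf P(s,r)$ with $0\le s\le r$. The phase $\mathsf T(r)$ stands for a triangular lattice perturbed so that almost all tree edges are one-way. Boundary values of the parameters stand for limits. Each phase has an area, an information gain and an energy per sensor:

| Phase | Area $\mathsf a$ | Gain $\mathsf d$ | Energy $\mathsf c$ |
|---|---|---|---|
| $\mathsf T(r)$ | $\frac{\sqrt3}{2}r^2$ | $\xi_{\mathrm o}(r)$ | $\gamma_{\mathrm o}r^\nu$ |
| $\mathsf P(s,r)$ | $\frac12A(s,r)$ | $\frac12[\xi_{\mathrm m}(s)+\xi_{\mathrm b}(r)]$ | $\frac12[\gamma_{\mathrm m}s^\nu+\gamma_{\mathrm b}r^\nu]$ |

A *mixture* is a probability measure $\omega$ on phases. The edge-length measures of a placement and of a mixture are

$$
\zeta_k^{\mathbf v}:=\frac1n\sum_{k(e)=k}\delta_{R_e},\qquad
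\zeta^\omega_{\mathrm o}:=\int_{\mathsf T}\delta_r\,d\omega,\quad
\zeta^\omega_{\mathrm m}:=\frac12\int_{\mathsf P}\delta_s\,d\omega,\quad
\zeta^\omega_{\mathrm b}:=\frac12\int_{\mathsf P}\delta_r\,d\omega.
$$

*Lemma 3 (From Placements to Mixtures):* For every placement $\mathbf v$ there is a mixture $\omega$ such that
$$\int\mathsf a\,d\omega\le1/\lambda,\qquad \int\mathsf c\,d\omega\le\mathcal E(\mathbf v)/n,$$
and $\zeta_k^\omega$ is within $O(n^{-1/3})$ of $\zeta_k^{\mathbf v}$ in total variation for each $k$. The implied constant depends only on $\lambda$.

*Proof:* Apply Theorem 1 with $\ell=\sqrt{n/\lambda}$ and $W=n^{1/6}$. The last sum in (7) gives $|\mathcal C|=O(n^{2/3})$. Put mass $1/n$ on $\mathsf T(R_e)$ for each one-way edge in (7), and mass $2/n$ on $\mathsf P(R_{e'},R_e)$ for each bridge in (7).

This accounts for all MST edges except $|\mathcal C|-1$ long edges and at most $|\mathcal C|$ held edges. The total mass is $1-O(n^{-1/3})$ and less than one. By (7), the area integral is at most $(\ell+W)^2/n$. Multiply all masses by $\ell^2/(\ell+W)^2=1-O(n^{-1/3})$, and put the remaining mass on $\mathsf T(0)$, which has zero area and energy. $\square$

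*Lemma 4 (From Mixtures to Placements):* Let $\omega$ have finite support and $\int\mathsf a\,d\omega<1/\lambda$. Suppose $r>0$ in its triangular phases and $0<s<r$ in its pair phases. For all large $n$ there are placements $\mathbf v_n$, with one patch per phase and uniformly bounded MST edge lengths, such that $\zeta_k^{\mathbf v_n}\to\zeta_k^\omega$ weakly.

*Proof:* Divide all but at most one sensor into groups of even sizes $n\omega(\theta)+O(1)$. Each group fills a horizontal band of the square, row by row from the left side. Stack the bands with a constant gap larger than every $2r$. Put the spare sensor at the left, one such gap above the last band.

For $\mathsf P(s,r)$, use whole pairs of the pair lattice, arranged in double rows. The pairs are mutual edges. All other distances are at least $r$, and the pairs in a double row are connected at distance $r$. Thus Kruskal's algorithm accepts one bridge of length $r$ per pair, with $O(\sqrt n)$ exceptions.

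For $\mathsf T(r)$, use staggered rows of spacing $r$ at vertical distance $\frac{\sqrt3}{2}r+\delta$, with $\delta>0$ small and fixed. Move the sensors along each row by $o(1)$ so that the gaps increase strictly from left to right. The first gap in a row is then a mutual edge, and the others are one-way edges.

With $\ell=\sqrt{n/\lambda}$, the total height is $\ell\lambda\big(\int\mathsf a\,d\omega+O(\delta)\big)+O(1)$. This is less than $\ell$ for small $\delta$ and large $n$. Consecutive rows start within a bounded distance of each other, so the remaining $O(\sqrt n)$ MST edges have bounded length. $\square$

*Theorem 2 (Achievable Region):* A triple $(\zeta_{\mathrm m},\zeta_{\mathrm o},\zeta_{\mathrm b})$ is a weak limit of the edge-length measures of placements in $Q_{n/\lambda}$ if and only if it is generated by a mixture $\omega$ with $\int\mathsf a\,d\omega\le1/\lambda$.

*Proof:* The function $\mathsf a$ is continuous and has compact sublevel sets. The mixtures with $\int\mathsf a\,d\omega\le1/\lambda$ therefore form a weakly compact set, and Lemma 3 gives necessity. By truncating, shrinking all lengths slightly and discretizing, any such mixture is a weak limit of mixtures allowed in Lemma 4. A diagonal argument gives sufficiency. $\square$

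### B. General Hypothesis Testing

*Theorem 3 (Optimal Exponent):* Under (A1)–(A3), the limit (4) exists, does not depend on $\varepsilon$, and equals

$$
\boxed{\;\mathcal D^*=D_{V_1}+\max_\omega\Big\{\int\mathsf d\,d\omega:\ \int\mathsf a\,d\omega\le\frac1\lambda,\ \int\mathsf c\,d\omega\le\bar E\Big\}.\;} \tag{13}
$$

The maximum is attained by a mixture of at most three phases, and deterministic placements with at most three patches approach it. Every admissible placement satisfies $D_{\mathbf v}/n\le\mathcal D^*+O(n^{-1/3})$.

*Proof:* The feasible set contains the point mass at $\mathsf T(0)$ and is weakly compact. Since $\mathsf d$ is bounded and continuous, a maximizer exists. The mean of an integrable random vector lies in the convex hull of its range, so a finitely supported mixture has the same three integrals. On that support, (13) is a finite linear program with three constraints, counting normalization. It has an optimal basic solution, which has at most three positive weights.

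By (5), $D_{\mathbf v}/n=D_{V_1}+\sum_k\int\xi_k\,d\zeta_k^{\mathbf v}$. Lemma 3 therefore gives the upper bound on $D_{\mathbf v}/n$.

For the lower bound, shrink all lengths in a three-phase maximizer slightly, so that both constraints become strict. Then perturb the parameters to meet the hypotheses of Lemma 4. By (A3), the loss in $\int\mathsf d\,d\omega$ can be made arbitrarily small. The resulting placements have bounded edge lengths, so their energy and divergence per sensor converge to those of the mixture. In particular, they are admissible for large $n$. Lemma 1 completes the proof. $\square$

*Corollary 2 (Optimal Fusion for the NNG):* Suppose each $\mathcal G_j$ is empty or the NNG, and write $\xi=\xi_{\mathrm m}=\xi_{\mathrm o}$. In place of (3), allow any fusion policy whose links connect all sensors and which delivers the LLR to one of them. As in [4], sending one real number over distance $R$ costs $R^\nu$. The best exponent over placements and policies is

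$$
\mathcal D^*=D_{V_1}+\xi(0)\qquad\text{if }\xi(0)=\sup\xi\ge0,
$$

$$
\mathcal D^*=D_{V_1}+\tfrac12\max\Big\{\mathbb E\,\xi(R):\ \mathbb ER^2\le\tfrac{2}{\sqrt3\lambda},\ \mathbb ER^\nu\le\bar E\Big\}\qquad\text{if }\xi\le0, \tag{14}
$$

where $R$ ranges over nonnegative random variables.

*Proof:* Since its links connect the sensors, every policy spends at least $\sum_{\mathrm{MST}}R_e^\nu$. Thus (13) with $\gamma_k\equiv1$ and $\xi_{\mathrm b}=0$ is an upper bound. In the first case $\mathsf d\le\xi(0)$, and DFMRF on $\mathsf T(r)$ approaches this value with vanishing energy as $r\to0$.

In the second case, replace $\mathsf T(r)$ by $\mathsf P(r,r)$ and $\mathsf P(s,r)$ by $\mathsf P(s,s)$. This does not lower the gain or raise either cost, so (13) reduces to (14). In the placements of Lemma 4, let the upper sensor of each pair send its sample to the lower one. The lower sensors compute the LLR terms and add them along their rows. This costs $s^\nu+r^\nu$ per pair. Collecting the row sums and serving the spare sensor costs $O(\sqrt n)$, so the bound is attained. $\square$

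### C. Rigidity

*Theorem 4 (Crystallization):* Let $\theta=\mathsf P(s,r)$ with $0<s\le r$, or let $\theta=\mathsf T(r)$ with $s:=r>0$. Suppose $\lambda=1/\mathsf a(\theta)$ and the edge-length measures of $\mathbf v_n$ converge to those of $\theta$. Then $\mathbf v_n$ has $2n-o(n)$ Delaunay triangles whose sides are within $o(1)$ of $(r,r,r)$ or $(r,r,s)$.

*Proof:* Follow the proof of Theorem 1 with $W=r$. There are $2n$ triangles per period. For fixed $t<s$, there are $n-o(n)$ clusters. For fixed $t\in(s,r)$, there are $n/2+o(n)$ clusters, and all but $o(n)$ are pairs with $s_C=s+o(1)$. The integral in (12) is thus $n\mathsf a(\theta)+o(n)=(\ell+W)^2-o(n)$. Hence every inequality in that proof loses only $o(n)$ in total.

The strict inequality used after (11) gives $\int t\sum_{\text{inner}}\phi\,dt=o(n)$. Then (11) gives $\int t\,|F-2N|\,dt=o(n)$. Both $F$ and $N$ are monotone, so $F(t)=2N(t)+o(n)$ for each fixed $t\in(0,r)$ other than $s$.

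If $s=r$, almost all triangles therefore have $t_1=r-o(1)$. If $s<r$, asymptotically half have $t_1=r-o(1)$ and half have $t_1=s+o(1)$. Almost all of the latter have $t_2=r-o(1)$, because Step 3 supplies $n-o(n)$ outer triangles at every fixed level in $(s,r)$.

All but $o(n)$ triangles also lose only $o(1)$ in (9). For these, $\beta-\beta'=o(1)$ and $z=t_1/\sqrt{4r^2-t_1^2}+o(1)$. Their angles thus approach those of one of the two stated triangles, both of which are acute. It follows that $w_e$ is bounded below on all but $o(n)$ edges. The loss in (8) then gives $|e|=u(e)+o(1)$ on all but $o(n)$ edges.

The triangles so obtained have bounded diameter and area bounded below. Only $O(\sqrt n)$ of them meet the boundary of the square, and the others are Delaunay triangles of $\mathbf v_n$. $\square$

## VI. Gaussian Distribution

Let $g_j=\mathcal N(\mu_j,\sigma_j^2)$, and let $h_j$ be bivariate normal with continuous correlation $0\le\rho_j(r)\le\bar\rho<1$. Then (A1)–(A3) hold. Put $K=\sigma_1^2/\sigma_0^2$ and $\eta=(\mu_1-\mu_0)^2/\sigma_1^2$. As in [1], (2) becomes

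$$
\xi_k=\frac{\rho_1(\rho_1-\rho_0)}{K(1-\rho_1^2)}+\frac12\log\frac{1-\rho_1^2}{1-\rho_0^2}-\frac{\eta\rho_1}{1+\rho_1}, \tag{15}
$$

where $\rho_j$ is replaced by zero when class $k$ is not in $\mathcal G_j$.

### A. Testing Against Independence

Let $\mathcal G_0$ be empty, $\mathcal G_1$ the NNG and $\rho_1$ non-increasing. With $\rho_0=0$, expression (15) vanishes at $\rho_1=0$. Its derivative in $\rho_1$ has the sign of

$$
\frac2K-(1-\rho_1^2)-\eta\frac{(1-\rho_1)^2}{\rho_1},
$$

which is increasing. Hence $\xi(r)\le\max\{0,\xi(0)\}$, and one of the two cases of Corollary 2 always applies. If $\xi(0)\ge0$, it is optimal to collapse the network into tight chains. Otherwise, it is optimal to use patches of triangular lattices whose sensors are matched into nearest-neighbor pairs.

### B. A Constant Signal in Correlated Noise

Let both graphs be the NNG, with $K=1$, $\eta>0$ and $\rho_0=\rho_1=\rho(r)=Me^{-\kappa r}$, where $0<M<1$ and $\kappa>0$. Define $\psi(r):=\eta/(2+2\rho(r))$.

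*Corollary 3 (Closed Form):* For $\nu\ge1$, the optimum over placements and the policies of Corollary 2 is

$$
\mathcal D^*=\psi(r_*),\qquad r_*=\min\Big\{\big(\tfrac{2}{\sqrt3\lambda}\big)^{1/2},\ \bar E^{1/\nu}\Big\}.
$$

If the first term attains the minimum, almost all Delaunay triangles of any asymptotically optimal placements are asymptotically equilateral. Every i.i.d. placement, as defined in [1], has exponent at most $\psi(1/(2\sqrt\lambda))$.

*Proof:* Here $\xi=-\eta\rho/(1+\rho)$ is negative, strictly increasing and strictly concave in $r$, and $D_{V_1}+\xi/2=\psi$. Jensen's inequality in (14) gives the formula. When the first term attains the minimum, the equality case shows that $\mathsf P(r_*,r_*)$ is the only optimal mixture. Lemma 3 and compactness then verify the hypothesis of Theorem 4.

Let $R_i$ be the nearest-neighbor distance of sensor $i$. Each NNG edge serves at most two sensors, so $D_{\mathbf v}\le\sum_i\psi(R_i)$. For i.i.d. locations with density $\tau$ on the unit square before scaling, the law of large numbers of [15, Thm. 2.1] gives $n^{-1}\sum_i\psi(R_i)\to\mathbb E\psi(R)$ in probability, where $\mathbb P[R>r]=\int\tau e^{-\pi\lambda\tau r^2}$. Since $\mathbb ER=\int\sqrt\tau/(2\sqrt\lambda)\le1/(2\sqrt\lambda)$, the last claim follows from Jensen's inequality, the variance bound of Lemma 1, and (6). $\square$

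*Remark 2:* Without an energy constraint, an i.i.d. placement therefore needs at least $8/\sqrt3\approx4.62$ times the area to match the optimal exponent in this model.

### C. Two Different Graphs

No pair lattice can be omitted from (13). Fix $0<s<r$. Let $\mathcal G_0$ be the NNG and $\mathcal G_1$ the MST, with $K=1$, $\eta=0$ and no energy constraint. We allow non-monotone correlations.

Choose $\rho_1$ with values in $[0,\frac12]$ and a unique maximum at $r$. By (15), $\xi_{\mathrm b}$ also has its unique maximum at $r$. As $\rho_0$ increases from $\rho_1$ to one, (15) increases continuously from zero to infinity. We can therefore choose $\rho_0$ so that $\xi_{\mathrm m}=\xi_{\mathrm o}$ has a unique maximum at $s$, of height less than $\xi_{\mathrm b}(r)$.

The phase $\mathsf P(s,r)$ is then the unique maximizer of $\mathsf d$. By Theorem 3, the exponent $\frac12[\xi_{\mathrm m}(s)+\xi_{\mathrm b}(r)]$ is achievable exactly when $\lambda\le2/A(s,r)$. At this critical density, Theorem 4 forces the geometry of the pair lattice on almost all Delaunay triangles.

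## VII. Conclusion

We determined the best error exponent over all planar placements for Markov fields on nearest-neighbor graphs and minimum spanning trees, under the area and energy constraints of Section II. One geometric inequality reduces the problem to a linear program over triangular lattices and lattices of pairs. The analysis does not cover dependency graphs with cycles or dimensions above two. Joint optimization over fusion policies remains open outside the cases of Corollary 2.
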